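\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\supp}{supp}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Learning bimolecular reaction networks\\ in the presence of hidden catalysts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which reactions of a stochastic mass-action network can be learned when only some species are observed. The hidden part is not modeled. It may modulate all rate coefficients, with feedback, provided that they stay bounded, vary at a locally bounded rate, and never jump together with the observed species. Assuming that every observed species has an inflow and an outflow with coefficients bounded away from zero, we prove that among networks of order at most two the law of the observed trajectory determines the full list of reactions. No genericity is needed, and the statement is false for order three. For networks of bounded degree with $n$ observed species, the list can be computed in polynomial time from $O(\log n)$ snapshots of one trajectory at a small fixed spacing, provided that the mean coefficients are not too small and large copy-numbers are rare.
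\end{abstract}

\noindent\textbf{AMS subject classifications.} 92C42, 62M05, 60J28

\section{Introduction}

Continuous-time Markov chains are the standard model of chemical reactions at low copy-numbers~\cite{AK}. A single-cell experiment, however, records only some of the species. The rest of the cell acts on them through polymerases, proteases and other catalysts, and responds to them in turn. The rate constants of the observed reactions are therefore unobserved random processes~\cite{HP,ZK}. This raises a basic question for network inference: can a real reaction be told apart from a dependence created by the hidden species?

Zhang, Klus, Conrad and Sch\"utte~\cite{ZKCS} learn a network by $l^1$-penalized maximum likelihood over polynomial propensities of degree two. Their theory concerns finite ergodic systems that are observed completely and continuously. They leave open what a model fitted to a subset of the species is worth, and how reaction channels can be found from samples taken at a fixed frequency. We address both problems for hidden species that act as catalysts. The fitted model can contain reactions that do not exist (Section~\ref{ex1}), so we replace the likelihood by the frequencies of \emph{bursts}, short sequences of reactions during which the hidden state has no time to change. Bursts determine the propensities only up to a Doob transform, and hidden catalysts can exploit this freedom. Our main point is that for bimolecular networks it is too small to create or conceal a reaction.

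We next compare with earlier work. For fully observed networks, identifiability was studied in~\cite{EEK}. Reporter systems with unknown inputs were analyzed in~\cite{Cin}, and the methods of~\cite{HJS,JS} deal with hidden influences by adding reporters to the experiment. Logarithmic observation times are known for linear diffusions~\cite{BIM} and Glauber dynamics~\cite{BGS}. Closest to our method are the papers of Gaitonde, Moitra and Mossel. They recover the graph induced on the observed spins from short update patterns~\cite{GMM1}, and the graph of an Ising model from short cycles of flips~\cite{GMM2}; see~\cite{MS} for non-stationary Hawkes processes. Our use of bursts, and the screening step of our algorithm, adapt their ideas. A dependency graph, however, does not say whether a species promotes the production of another or its removal, nor to which order or with which partner. These are the features that a Doob transform can change. Our contributions, all under Assumptions~\ref{a1} and~\ref{a2} below, are as follows.

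First, among networks of order at most two, the law of the observed species determines which reactions are active. Outside an explicit resonant case it also determines the distribution of the fluctuating coefficients (Theorem~\ref{thm-id}). Second, the result is sharp: two networks of order three with different reactions can generate exactly the same observed process (Section~\ref{ex2}). Third, for bimolecular networks of bounded degree, channels and reactions can be recovered from $O(\log n)$ snapshots whose spacing does not depend on $n$ (Theorem~\ref{thm-alg}). In place of ergodicity or incoherence, this requires that along the trajectory the mean coefficients are bounded below and large copy-numbers are rare. An observation time of order $\log n$ is also necessary.

Several matters lie outside our scope. We exclude reactions that change an observed species and a hidden catalyst simultaneously, because without some such restriction nothing of this kind is true (Section~\ref{ex3}). Copy-numbers are assumed to be measured exactly. The tests in the last step of the algorithm come from a compactness argument, so the constants in Theorem~\ref{thm-alg} are not explicit and may be very large.

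Section~\ref{sec-fw} describes the model. Section~\ref{sec-inv} contains the identifiability theorem and the algorithm, Section~\ref{sec-ex} three examples, and Section~\ref{sec-an} the finite-data results. Appendices~\ref{app-a} and~\ref{app-b} supply two lemmas for Section~\ref{sec-inv}. Appendices~\ref{app-c} and~\ref{app-d} prove the results of Section~\ref{sec-an}.

\section{Reaction networks with hidden catalysts: forward problem}
\label{sec-fw}

The observed species $S_1,\dots,S_n$ have copy-numbers $x\in\N^n$, where $\N=\{0,1,\dots\}$. A \emph{reaction} is a pair $r=(y,v)$ with $y,\,y+v\in\N^n$ and $v\ne0$. Its \emph{reactants} are the species in $\supp y$, its \emph{order} is $|y|_1$, and its \emph{channel} is $v$. Hidden participants are not recorded in $r$ and do not count toward the order. The inflows $(0,e_j)$ and outflows $(e_j,-e_j)$ are called \emph{basal}.

Let $\cR$ be a finite library of reactions that contains the basal ones. For $\kappa\in[0,\infty)^{\cR}$, the mass-action propensity of the channel $v$ is
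\[
a_v(x;\kappa)=\sum_{y:\,(y,v)\in\cR}\kappa_{(y,v)}\,(x)_y,\qquad (x)_y=\prod_j x_j(x_j-1)\cdots(x_j-y_j+1).
\]
The set of \emph{active} reactions is $\supp\kappa=\{r:\kappa_r>0\}$.

A \emph{system} is a pair of adapted c\`adl\`ag processes $X(t),\kappa(t)$ with
\[
X(t)=X(0)+\sum_v v\,R_v(t),
\]
where the counting processes $R_v$ have no common jumps and have intensities $a_v(X(t-);\kappa(t-))$. A jump of $R_v$ is a \emph{firing} of $v$. If $X$ explodes, it is sent to a cemetery state. Only $X$ is observed.

\begin{assump}\label{a1}
For some constants $0<\kappa_-\le1\le\kappa_+$, the process $\kappa(t)$ takes values in
\[
\cK=\{\kappa\in[0,\kappa_+]^{\cR}:\ \kappa_r\ge\kappa_-\text{ for all basal }r\}.
\]
\end{assump}

\begin{assump}\label{a2}
Each $\kappa_r(t)$ has locally finite variation and has no common jumps with $X$. The compensator of its variation process $V_r$ has a density bounded by $\rho_r(X(t))$, for some function $\rho_r:\N^n\to[0,\infty)$.
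\end{assump}

When two systems are compared, we use the union of their libraries and common constants $\kappa_\pm$.

\begin{remark}
Assumption~\ref{a2} holds if $\kappa(t)$ is a function of a hidden finite-state chain that does not jump together with $X$. The rates of this chain may depend on $X$ in any way, and its size and structure are arbitrary. The assumption also holds for every adapted $\kappa(t)$ that is uniformly Lipschitz in time. Non-basal coefficients may vanish for long periods, as happens when a catalyst is absent.
\end{remark}

\section{Learning the observed reactions: inverse problem}
\label{sec-inv}

We consider two tasks: to determine the reactions from the law of $X$, and to determine them from snapshots of one trajectory. Both use the quantities introduced next.

\subsection{Bursts and their weights}

A \emph{word} is a sequence $w=(v_1,\dots,v_k)$ of channels. It is a \emph{loop} if $\sum_lv_l=0$. Its weight is
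\[
A_w(x;\kappa)=\prod_{l=1}^k a_{v_l}(x+v_1+\dots+v_{l-1};\kappa),
\]
and the empty word has weight $1$. On $\N^n$ the weight is nonnegative and nondecreasing in $x$. It vanishes if the path leaves $\N^n$. The following lemma has a counterpart for spin flips in~\cite{GMM2}.

\begin{lemma}\label{lem-short}
Under Assumptions~\ref{a1} and~\ref{a2}, the law of $X$ determines $\E[\one_{X(t)=x}A_w(x;\kappa(t))]$ for all $t$, $x$ and $w$.
\end{lemma}

\begin{proof}
Let $x_l=x+v_1+\dots+v_l$. Let $Y_l(u)$ be the indicator of the event that $X(t)=x$ and the jumps in $(t,t+u]$ are exactly $v_1,\dots,v_l$. While $Y_l=1$ we have $X=x_l$, so all intensities and all $\rho_r$ are bounded. In particular $\E Y_l(u)=O(u^l)$.

For a polynomial $f$, put $m_l[f](u)=\E[Y_l(u)f(\kappa(t+u))]$. Since $\kappa$ and $X$ have no common jumps, the product rule gives $m_0[f](u)=m_0[f](0)+O(u)$ and
\[
m_l[f](u)=\int_0^u m_{l-1}\big[f\,a_{v_l}(x_{l-1};\cdot)\big](u')\,du'+O(u^{l+1}),\qquad l\ge1.
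\]
By induction, $k!\,u^{-k}\E Y_k(u)$ tends to the stated quantity as $u\to0$.
\end{proof}

For each $x$, fix a word $x^\uparrow$ of steps $e_j$ leading from $0$ to $x$, and a word $x^\downarrow$ of steps $-e_j$ leading back. For $x,x+v\in\N^n$ define
\[
G(x;\kappa)=A_{x^\uparrow}(0;\kappa)>0,\qquad q_v(x;\kappa)=a_v(x;\kappa)\frac{G(x;\kappa)}{G(x+v;\kappa)},
\]
and write $q(\kappa)$ for the family of all $q_v(x;\kappa)$. We call $\kappa,\kappa'\in\cK$ \emph{equivalent} if $q(\kappa)=q(\kappa')$. In that case they differ by the Doob transform
\begin{equation}\label{doob}
a_v(x;\kappa')=a_v(x;\kappa)\frac{g(x+v)}{g(x)},\qquad g=\frac{G(\cdot\,;\kappa')}{G(\cdot\,;\kappa)} .
\end{equation}
Loop weights are invariant under~\eqref{doob}. Related invariants of cycles are familiar in stochastic thermodynamics~\cite{Pol,MES}.

Hidden catalysts can conceal such transforms. The construction is an intertwining in the sense of Rogers and Pitman~\cite{RP}.

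\begin{lemma}\label{lem-hide}
Let $h$ be a parameter with probability law $\mu$, and consider propensities $a_v(x;h)=q_v(x)G(x+v;h)/G(x;h)$. Suppose that $G>0$, $G(0;h)=1$ and $\bar G(x)=\int G(x;h)\,d\mu<\infty$. Put
\[
\bar a_v(x)=q_v(x)\bar G(x+v)/\bar G(x),\qquad \bar a=\sum_v\bar a_v .
\]
There is a jump process $(X,H)$ with $X(0)=0$ and $H(0)\sim\mu$ in which $X$ has propensities $a_v(X;H)$, the two components never jump together, $H$ jumps at rate at most $\bar a(X)$, and $X$ alone is a Markov chain with propensities $\bar a_v$.
\end{lemma}

\begin{proof}
Let $\pi_x(dh)=G(x;h)\mu(dh)/\bar G(x)$ and $a=\sum_va_v$. Then $a_v(x;\cdot)\pi_x=\bar a_v(x)\pi_{x+v}$. While $X=x$, redraw $H$ at rate $\bar a(x)$ from the law $a(x;\cdot)\pi_x/\bar a(x)$.

Suppose that $H\sim\pi_x$ when $X$ enters $x$. Let $p_t$ be the law of $H$ a time $t$ later, restricted to the event that $X$ has not moved. It is the unique bounded solution of
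\[
p_t=e^{-(a+\bar a)t}\pi_x+\int_0^t|p_u|\,e^{-(a+\bar a)(t-u)}a\pi_x\,du,
\]
where $|p_u|$ is the total mass. Substitution shows that $p_t=e^{-\bar at}\pi_x$. Thus $X$ leaves at time $t$ through $v$ with density $\bar a_v(x)e^{-\bar at}$, and given $t$ and $v$ we have $H\sim\pi_{x+v}$. Induction over the jumps completes the proof.
\end{proof}

Consequently, bursts contain all the information that the observed process carries about the initial coefficients.

\begin{proposition}\label{prop-gauge}
For finite measures $\mu,\mu'$ on $\cK$, the following are equivalent.
\begin{enumerate}
\item $\int A_w(0;\kappa)\,d\mu=\int A_w(0;\kappa)\,d\mu'$ for all words $w$.
\item $\int f(q)G(x)\,d\mu=\int f(q)G(x)\,d\mu'$ for all $x$ and all bounded measurable $f$.
\end{enumerate}
For probability measures, these conditions hold if and only if there are two systems satisfying Assumptions~\ref{a1} and~\ref{a2}, started at $X(0)=0$ with $\kappa(0)\sim\mu$ and $\kappa(0)\sim\mu'$ respectively, in which $X$ has the same law.
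\end{proposition}

\begin{proof}
The weight $A_w(0;\kappa)$ is a product of entries of $q$, multiplied by the value of $G$ at the endpoint of $w$. Hence (2) implies (1).

The weights of loops at $0$ are continuous functions of $q$, and they are closed under multiplication. They separate the points of the compact set $q(\cK)$, because $q_v(x)$ is the quotient of the weights of $x^\uparrow v\,(x+v)^\downarrow$ and $(x+v)^\uparrow(x+v)^\downarrow$. Apply (1) to the words $w\,x^\uparrow$ with $w$ a loop. The Stone--Weierstrass theorem then gives (2).

If two systems as described exist, Lemma~\ref{lem-short} gives (1). Conversely, under (2) the law of $q$ and the conditional means of $G(x)$ given $q$ are the same for $\mu$ and $\mu'$. Draw $q$, and apply Lemma~\ref{lem-hide} to each of the two conditional laws of $\kappa$.
\end{proof}

\subsection{Learning task 1: determine the reactions from the law of the trajectory}

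Equivalent vectors can have different supports, already at order two. For instance, birth and death propensities $(1+x,\,x)$ are equivalent to $(1,\,x^2)$. The first pair contains $S\to2S$ and the second contains $2S\to S$. Nevertheless, no hidden catalysts satisfying our assumptions can make two such networks look alike.

Suppose that all reactions have order at most two. Write
\[
a_{e_j}(x;\kappa)=b_j(x),\qquad a_{-e_j}(x+e_j;\kappa)=(x_j+1)\,d_j(x).
\]
The removal rate per molecule, $d_j$, is affine with nonnegative coefficients, and $d_j(0)\ge\kappa_-$. We call $\kappa$ \emph{resonant} if, for some $j$, the function $d_j$ is nonconstant and $b_j$ has a nonconstant affine factor whose gradient is parallel to that of $d_j$. Resonance is impossible when $b_j$ and $d_j$ have no common variable for any $j$.

\begin{theorem}\label{thm-id}
Let two systems satisfy Assumptions~\ref{a1} and~\ref{a2}, with all reactions of order at most two. Suppose that $X$ has the same law in both. Then for every $t\ge0$:
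\begin{enumerate}
\item The probability $\Pb(X(t)=x,\ \supp\kappa(t)=\mathcal S)$ is the same in both, for all $x\in\N^n$ and $\mathcal S\subseteq\cR$. In particular, the same reactions are active with positive probability.
\item If $\kappa(t)$ is almost surely non-resonant in one of the systems, then the measure $\Pb(X(t)=x,\ \kappa(t)\in\cdot\,)$ is the same in both, for all $x\in\N^n$.
\end{enumerate}
\end{theorem}

The theorem follows from a strengthening of Proposition~\ref{prop-gauge}.

\begin{proposition}\label{prop-rigid}
Suppose that all reactions have order at most two and that $\mu,\mu'$ satisfy the conditions of Proposition~\ref{prop-gauge}. Let $E$ be a set of the form $\{\kappa:\supp\kappa=\mathcal S\}$, or a Borel set of non-resonant vectors. Then
\[
\int_Ef(q)G(x)\,d\mu=\int_Ef(q)G(x)\,d\mu'
\]
for all $x$ and all bounded measurable $f$.
\end{proposition}

\begin{proof}
The measures $\mu$ and $\mu'$ have the same image under $q$. Disintegrate them over it, and let $\nu$ be the difference of the two conditional measures on an equivalence class. For almost every class, $\int G(x)\,d\nu=0$ for all $x$. Fix such a class. We must show that $\int_EG(x)\,d\nu=0$.

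For $\kappa,\kappa'$ in the class, \eqref{doob} gives
\begin{equation}\label{ratio}
\frac{g(x+e_j)}{g(x)}=\frac{b_j'(x)}{b_j(x)}=\frac{d_j(x)}{d_j'(x)} ,
\end{equation}
where primes refer to $\kappa'$. Say that $\kappa,\kappa'$ lie on the same \emph{ray} if every $d_j/d'_j$ is constant. Call them \emph{parallel} if, for every $j$, the gradient of $d_j'$ is a positive multiple of that of $d_j$. Both are equivalence relations, and each family of parallel vectors is a union of rays.

By~\eqref{ratio}, the nonzero polynomial $b_jd_j$ is the same throughout the class. It has finitely many factors up to scalars, so there are finitely many rays. Choose a point $\kappa^k$ on the $k$th ray and put $g_k=G(\cdot\,;\kappa^k)/G(\cdot\,;\kappa^1)$. On that ray $G(x;\kappa)=G(x;\kappa^k)\,c^x$, where $c^x=\prod_jc_j^{x_j}$. The vector $c=c(\kappa)$ lies in $[\kappa_-/\kappa_+,\kappa_+/\kappa_-]^n$ and determines $\kappa$. Hence
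\begin{equation}\label{rel}
\sum_kg_k(x)\int_{\text{ray }k}c^x\,d\nu=0,\qquad x\in\N^n .
\end{equation}

Fix $x$, and restrict~\eqref{rel} to the line $x+t\omega$, $t\in\N$, with $\omega$ as in Lemma~\ref{lem-struct}. The result has the form treated in Lemma~\ref{lem-gamma}. The $k$th measure there is the image of $g_k(x)c^x\nu|_{\text{ray }k}$ under $\kappa\mapsto c^\omega$. That lemma splits the sum into groups that vanish separately. By Lemma~\ref{lem-struct}(2), rays in the same group are parallel. Taking $t=0$, we obtain
\begin{equation}\label{fam}
\int_FG(x)\,d\nu=0\qquad\text{for every parallel family $F$ and every }x .
\end{equation}

By Lemma~\ref{lem-struct}(1), the set $\{\supp\kappa=\mathcal S\}$ meets the class in a union of parallel families. This proves the first case.

Now let $\kappa,\kappa'$ be parallel but on different rays. Then some $d_j'$ is nonconstant and not proportional to $d_j$. It divides $b_jd_j$, hence $b_j$, so $\kappa$ is resonant. The family of a non-resonant vector is therefore a single ray. On this ray, \eqref{fam} says that all moments of $c$ under $\nu$ vanish. Since $c$ is bounded, $\nu$ vanishes on the ray. This proves the second case.
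\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-id}]
Fix $t$ and $x$. Put
\[
\mu(d\kappa)=A_{x^\downarrow}(x;\kappa)\,\Pb(X(t)=x,\ \kappa(t)\in d\kappa),
\]
and define $\mu'$ from the other system. Lemma~\ref{lem-short}, applied to the words $x^\downarrow w$, shows that $\mu,\mu'$ satisfy condition (1) of Proposition~\ref{prop-gauge}. The product $G(x)A_{x^\downarrow}(x)$ is a loop weight, so it is a function of $q$, and it is bounded away from zero. Take its reciprocal as $f$ in Proposition~\ref{prop-rigid}. Then $\Pb(X(t)=x,\kappa(t)\in E)$ is the same in both systems for every admissible $E$. This is the first claim. In the situation of the second claim, the non-resonant vectors carry the full mass $\Pb(X(t)=x)$ in one system, hence in both, and the claim follows.
\end{proof}

\subsection{Learning task 2: determine the reactions from snapshots of one trajectory}
\label{sec-alg}

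To decide whether a reaction is present, finitely many words suffice.

\begin{proposition}\label{prop-test}
Suppose that all reactions have order at most two. Let $r\in\cR$ and $c>0$. There are finitely many words $w$ and rational numbers $\beta_w,\tau$ such that, for every measure $\mu$ on $\cK$ of mass at most one,
\[
\sum_w\beta_w\int A_w(0;\kappa)\,d\mu\ \begin{cases}\le\tau-1&\text{if }\int\kappa_r\,d\mu=0,\\ \ge\tau+1&\text{if }\int\kappa_r\,d\mu\ge c.\end{cases}
\]
\end{proposition}

\begin{proof}
Both sets of measures are convex and weakly compact. Map $\mu$ to the sequence $(\int A_w(0;\kappa)\,d\mu)_w$, with the product topology. The two images are convex and compact. They are disjoint by Proposition~\ref{prop-rigid} with $x=0$ and $f=1$. By the Hahn--Banach theorem, a continuous linear functional separates them strictly. Such a functional involves finitely many coordinates. Perturb and rescale its coefficients.
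\end{proof}

We now define the statistics. For a set $W$ of species, let $J(W)$ be the set of channels of the network that change a species in $W$. Let $w=(v_1,\dots,v_k)$ have letters in $J(W)$, let $\varphi$ be a $\{0,1\}$-valued function of $x_W$, and let $0<\delta\le1$. Put $Y_0(t)=\varphi(X(t))$. For $1\le l\le k$ put
\[
Y_l(t)=e^{-(t-t_1)/\delta}\varphi(X(t_1-))
\]
if the last $l$ firings from $J(W)$ in $(0,t]$ are $v_1,\dots,v_l$ in this order, the first of them at time $t_1$. Otherwise put $Y_l(t)=0$. The burst statistic is
\begin{equation}\label{stat}
Q(W,\varphi,w)=\frac1{\delta^kT}\int_0^TY_k(t)\,dt .
\end{equation}

The data are $X(0),X(\Delta),\dots,X(T)$, where $T$ and $1/\Delta$ are integers. The intervals $((m-1)\Delta,m\Delta]$ are called \emph{frames}. The algorithm uses a sparsity bound $s$ and constants $\tau_0,\tau_1,c,\delta$.

\medskip\noindent\textbf{Step 1 (channels).}
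Link two species if there are at least $\tau_0T$ frames over which both change. In each frame, split the species that changed into connected components of the link graph induced on them. The increment of $X$, restricted to one component, is said to be \emph{decoded} in that frame. The channels are the vectors $v$ with $|v|_1\le s$ that are decoded in at least $\tau_0T$ frames.

Whenever a channel is decoded, record a firing at the end of the frame, breaking ties arbitrarily. Let $\hat Q$ be the statistic~\eqref{stat} computed from these records, with $\varphi$ evaluated at the snapshot that opens the frame.

\medskip\noindent\textbf{Step 2 (possible reactants).}
For a channel $v$, let $v^\circ$ be a loop consisting of $v$ followed by $|v|_1$ steps $\pm e_i$. Let $U(v)$ consist of $\supp v$ and of all $j$ such that, with $W=\supp v\cup\{j\}$,
\[
\hat Q(W,1,e_jv^\circ)-\hat Q(W,1,v^\circ e_j)>\tau_1 .
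\]

\noindent\textbf{Step 3 (reactions).}
For a channel $v$, let $U=U(v)$ and $W=\bigcup_{j\in U}(U(e_j)\cup U(-e_j))$. The \emph{local library} consists of all reactions of order at most two on the species $U$ whose channel is $v$ or $\pm e_j$, $j\in U$. For each $r=(y,v)$ in it, take $\beta_w,\tau$ from Proposition~\ref{prop-test} for the local library. Output $r$ if
\[
\sum_w\beta_w\hat Q(W,\one_{x_W=0},w)>\tau .
\]

\section{Examples}
\label{sec-ex}

\subsection{Example 1: a spurious reaction in the effective model}
\label{ex1}

Consider $\emptyset\rightleftharpoons S$ with propensities $h$ and $x/h$, where $h$ is uniform on $\{1,2\}$. By Lemma~\ref{lem-hide} with $G=h^x$, a two-state hidden catalyst makes $X$ an ergodic Markov chain with the strictly increasing birth rate $b(x)=(1+2^{x+1})/(1+2^x)$.

If a birth propensity $\omega_0+\omega_1x$ is fitted as in~\cite{ZKCS}, the log-likelihood per unit time tends to the stationary expectation
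\[
\E\big[b(X)\log(\omega_0+\omega_1X)-\omega_0-\omega_1X\big].
\]
At the best constant fit, its derivative in $\omega_1$ is $\mathrm{Cov}(b(X),X)/\E b(X)>0$. The limiting fit thus reports $S\to2S$, which is not a reaction of the system. Since $X$ is Markov, no test for memory would reveal the catalyst. By Theorem~\ref{thm-id}, however, no admissible bimolecular system with this law contains $S\to2S$.

\subsection{Example 2: two indistinguishable trimolecular networks}
\label{ex2}

Let $n=1$, $p(x)=72+x(x-1)$, $q_1(x)=p(x)$ and $q_{-1}(x)=xp(x)$. For $h\in[1,2]$, the choices $G=h^x$ and $G'=h^xp(x)/72$ give the birth and death propensities
\begin{align*}
a_1&=h\,[72+(x)_2], & a_{-1}&=h^{-1}[72x+2(x)_2+(x)_3],\\
a'_1&=h\,[72+2x+(x)_2], & a'_{-1}&=h^{-1}[72x+(x)_3].
\end{align*}
Both networks contain the Schl\"ogl reactions $\emptyset\rightleftharpoons S$ and $2S\rightleftharpoons3S$. The first has in addition $2S\to S$, and the second has $S\to2S$ instead.

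Put $u=(h-1)(2-h)$ and $\psi=u^2$. Define measures on $[1,2]$ by
\[
d\mu'=h^{-2}\psi\,dh,\qquad d\mu=(72h^{-2}\psi+\psi'')\,dh .
\]
Since $\psi''=2-12u$, the density of $\mu$ is at least $18u^2-12u+2=2(3u-1)^2\ge0$. Two integrations by parts give $\int h^xd\mu=p(x)\int h^xd\mu'$. After normalizing the two measures, $\bar G=\bar G'$. Lemma~\ref{lem-hide} now yields two systems that satisfy Assumptions~\ref{a1} and~\ref{a2} and in which $X$ is the same ergodic Markov chain. Theorem~\ref{thm-id} therefore fails at order three.

\subsection{Example 3: the role of the assumptions}
\label{ex3}

The network $\emptyset\rightleftharpoons S$ with inflow coefficient $2$ keeps its law if we lower this coefficient to $2-X/(1+X)$ and add $S\to2S$ with coefficient $1/(1+X)$. So common jumps of $\kappa$ and $X$ cannot be allowed in general.

Boundedness cannot simply be omitted either. Let $n=2$ and $|x|=x_1+x_2$. Apply Lemma~\ref{lem-hide} with $q_{e_j}=1$, $q_{-e_j}=3x_j|x|$, $G=h^{|x|}$ and $h$ standard exponential, so that $\bar G=|x|!$. The true propensities are $h$ and $3x_j|x|/h$: the two species promote each other's removal. Yet $X$ is the Markov chain with propensities $1+|x|$ and $3x_j$, in which they promote each other's production.

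\section{Finite-data analysis of the second learning task}
\label{sec-an}

We now let $n$ be large and keep $s$, $B\ge2$ and $\kappa_\pm$ fixed. The proofs are given in Appendix~\ref{app-d}.

\begin{assump}\label{a3}
The process $X$ does not explode, and $\kappa_r\equiv0$ outside a deterministic set $\cR^*$ of reactions of order at most two. Each of these has $|v|_1\le s$, and each species is changed by at most $s$ of them. Moreover, $\rho_r(x)\le B(1+\max_{j\in D_r}x_j)^2$ for a set $D_r$ of at most $s$ species.
\end{assump}

A species may catalyze any number of reactions. For integers $T$ and $M$, let $\mathcal E$ be the event that
\begin{enumerate}
\item[(E1)] $T^{-1}\int_0^T\kappa_r(t)\,dt\ge1/B$ for every $r\in\cR^*$;
\item[(E2)] for every $j$ and every integer $0\le L\le M$, the copy-number $X_j$ exceeds $L$ in at most $B\exp(-L^{1/B})\,T$ of the windows $[m-1,m]$, $1\le m\le T$.
\end{enumerate}

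\begin{theorem}\label{thm-alg}
There are constants $\Delta,M,C$ and $\tau_0,\tau_1,c,\delta$, depending only on $s,B,\kappa_\pm$, with the following property. Let $0<\eta\le1/2$ and let $T\ge C\log(n/\eta)$ be an integer. For every system satisfying Assumptions~\ref{a1}--\ref{a3}, with any initial law, the output $\hat\cR$ of the algorithm in Section~\ref{sec-alg} satisfies
\[
\Pb\big(\mathcal E\cap\{\hat\cR\ne\cR^*\}\big)\le\eta .
\]
The algorithm can be run with $O(n^2T)$ arithmetic operations.
\end{theorem}

The next result gives a class of networks for which (E2) is likely at this time scale. It also shows that the time scale is optimal.

\begin{proposition}\label{prop-opt}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold and that $X(0)=0$.
\begin{enumerate}
\item Suppose that no second-order reaction increases an observed species, and that $\sum_v\kappa_{(e_i,v)}(t)\max(v_l,0)\le P_{il}$ for a fixed matrix $P$ with row and column sums at most $\kappa_-/8$. If $B$ is large enough in terms of $s,\kappa_\pm$, then (E2) fails with probability at most $nM\exp(-e^{-M}T)$.
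\item For $n\ge3$ there are $n-1$ such networks, with $s=3$ and all coefficients equal to $1$, such that any estimator of $\cR^*$ from $(X(t))_{t\le T}$ errs on one of them with probability at least $1-(2T+\log2)/\log(n-1)$.
\end{enumerate}
\end{proposition}

\appendix

\section{Properties of equivalent bimolecular networks}
\label{app-a}

Let $\kappa,\kappa'$ be equivalent and of order at most two, and let $g$ be as in~\eqref{doob}. By~\eqref{ratio}, for each $u\in\mathbb Z^n$ the quotient $p_u(x)=g(x+u)/g(x)$ is a rational function, namely a product of translates of the functions $(d_j/d_j')^{\pm1}$.

For a rational function $c\prod(t+\gamma)^{\pm1}$ of one variable, with all $\gamma$ real, we call the signed measure $\sum\pm\delta_\gamma$ on $\mathbb R/\mathbb Z$ its \emph{divisor modulo one}. The proof of part (2) below uses the compatibility argument behind the Ore--Sato theorem~\cite{AP}.

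\begin{lemma}\label{lem-struct}
Let $\omega_j=(n+1)^n+(n+1)^{j-1}$ for $1\le j\le n$.
\begin{enumerate}
\item If $\kappa,\kappa'$ are parallel, then $\supp\kappa=\supp\kappa'$.
\item If they are not parallel, then for every $x\in\N^n$ the function $t\mapsto p_\omega(x+t\omega)$ has a nonzero divisor modulo one.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix $v$, and write $a,a'$ for the two propensities. They have the same zeros in $\N^n$, and $a'=p_va$ as rational functions. We may assume that $a\not\equiv0$ and that $p_v$ is nonconstant. As $\kappa,\kappa'$ are parallel, the numerator and denominator of $p_v$ have proportional parts of top degree. Hence so do $a$ and $a'$, and the reactions of top order agree. The reactions of order zero agree because $\kappa_{(0,v)}=a(0)$.

It remains to compare the coefficients $\kappa_{(e_i,v)}=a(e_i)-a(0)$ when $\deg a=2$. If $a(0)=0$, the common zeros settle this. If $a(0)>0$, then $v\ge0$. The reduced denominator of $p_v$ then has a nonconstant affine factor $f$ with nonnegative coefficients and $f(0)>0$, and $f$ divides $a$. The affine function $a/f$ is nonnegative on $\N^n$ and positive at $0$, so its coefficients have the same signs. Therefore $a(e_i)>a(0)$ if and only if $x_i$ occurs in $f$ or in $a/f$, that is, in the top-degree part of $a$. The reduced numerator of $p_v$ gives the same criterion for $a'$.

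(2) All affine factors of the $p_u$ have nonnegative gradients. Choose one representative $\xi\ge0$ of each gradient direction. For fixed $\xi$, let $D_u(\zeta)=\sum\pm e^{\alpha\zeta}$, where the sum runs over the factors $(\xi\cdot x+\alpha)^{\pm1}$ of $p_u$. The identity $p_u(x+u')/p_u(x)=p_{u'}(x+u)/p_{u'}(x)$ and unique factorization give
\begin{equation}\label{compat}
\big(e^{(\xi\cdot u')\zeta}-1\big)D_u(\zeta)=\big(e^{(\xi\cdot u)\zeta}-1\big)D_{u'}(\zeta),\qquad\zeta\in\mathbb C .
\end{equation}
Differentiating at $\zeta=0$, we get $\xi_kD_{e_j}(0)=\xi_jD_{e_k}(0)$. So the vector $(D_{e_j}(0))_j\in\{0,\pm1\}^n$ is a multiple of $\xi$.

Since $\kappa,\kappa'$ are not parallel, this vector is nonzero for some direction. That direction can thus be represented by the indicator vector $\one_I$ of a set $I$. For $j\in I$ we have $D_{e_j}=\pm e^{\alpha\zeta}$ for some $\alpha$. With $N=\one_I\cdot\omega$, equation~\eqref{compat} gives
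\[
D_\omega(\zeta)=\pm e^{\alpha\zeta}\big(1+e^\zeta+\dots+e^{(N-1)\zeta}\big).
\]

Consider the Fourier coefficient $\sum\pm e^{2\pi iN\gamma}$ of the divisor in question. A direction $\xi$ contributes $e^{(\xi\cdot x)\zeta}D_\omega(\zeta)$, evaluated at $\zeta=2\pi iN/(\xi\cdot\omega)$. The contribution of $\one_I$ has modulus $N$. By~\eqref{compat} with $u=\omega$ and $u'=e_k$, a direction $\xi$ contributes zero unless $z=N\xi/(\xi\cdot\omega)$ lies in $\N^n$. In that case
\[
z\cdot\omega=\one_I\cdot\omega<(|I|+1)(n+1)^n,
\]
so $|z|_1\le n$. Uniqueness of expansions in base $n+1$ forces $z=\one_I$. The Fourier coefficient is therefore nonzero.
\end{proof}

\section{Linear independence of products of gamma functions}
\label{app-b}

\begin{lemma}\label{lem-gamma}
For $1\le k\le K$, let $p_k(t)=c_k\prod(t+\gamma)^{\pm1}$ with $c_k>0$ and all $\gamma>0$, and let $g_k(t)=\prod_{i=0}^{t-1}p_k(i)$. Let $\Phi_k(t)=\int h^t\,d\nu_k(h)$, where $\nu_k$ is a finite signed measure with compact support in $(0,\infty)$. Group the indices according to the divisor of $p_k$ modulo one. If $\sum_kg_k(t)\Phi_k(t)=0$ for all $t\in\N$, then the sum over each group vanishes for all $t\in\N$.
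\end{lemma}

\begin{proof}
Let $\mathcal H$ be the algebra of functions that are holomorphic on some half-plane $\operatorname{Re}t\ge t_0$ and bounded there by $C^{1+|\operatorname{Re}t|}(1+|t|)^C$ for some $C\ge1$. It contains $c_k^{\pm t}$ and $\Phi_k(\pm t)$. By Stirling's formula it contains $\Gamma(t+\gamma)/\Gamma(t+\gamma')$ for real $\gamma,\gamma'$. We use the following variant of Carlson's theorem~\cite{Boas}:
\begin{equation}\label{carlson}
F\in\mathcal H,\quad\theta\in\mathbb R,\quad\lim_{\N\ni m\to\infty}|F(\theta+m)|^{1/m}=0\quad\Longrightarrow\quad F\equiv0 .
\end{equation}
To prove it, translate so that $t_0=\theta=0$, and divide by a power of $1+t$ so that $|F(t)|\le C'C^{\operatorname{Re}t}|1+t|^{-2}$. By Mellin inversion, $F(t)=\int_0^Ch^{t-1}\phi(h)\,dh$ for $\operatorname{Re}t>0$, with $\phi$ bounded. The Cauchy transform of $\phi$ equals $\sum_{m\ge1}F(m)z^{-m}$ for large $z$. This series converges for all $z\ne0$, so the transform has no jump across $(0,\infty)$. Stieltjes inversion gives $\phi=0$.

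Extend $g_k$ meromorphically by $g_k(t)=c_k^t\prod(\Gamma(t+\gamma)/\Gamma(\gamma))^{\pm1}$. The degree of $p_k$ is the sum of its exponents. Let $d$ be the largest degree, and divide the relation by $\Gamma(t+1)^d$. The terms of degree $d$ now lie in $\mathcal H$, and the others are $O(C^t/t!)$ on $\N$. By~\eqref{carlson}, the terms of degree $d$ sum to zero identically. Repeating this argument, we may treat each degree separately. The division multiplies every $p_k$ by $(t+1)^{-d}$ and preserves the groups. So we may assume that all degrees are zero and that $\sum_kg_k\Phi_k\equiv0$ on $\mathbb C$.

By the reflection formula, $g_k=P_k\tilde g_k$, where
\[
P_k(t)=\prod\big(\sin\pi(t+\gamma)\big)^{\mp1},\qquad\tilde g_k(t)=\mathrm{const}\cdot c_k^t\prod\Gamma(1-t-\gamma)^{\mp1}.
\]
As the degree is zero, $P_k$ has period one, and both $(g_k\Phi_k)(t)$ and $(\tilde g_k\Phi_k)(-t)$ lie in $\mathcal H$. Let $\Lambda\subseteq\mathbb C^K$ be the space of linear relations among the $g_k\Phi_k$, and $\tilde\Lambda$ the space of those among the $\tilde g_k\Phi_k$. Let $P=\operatorname{diag}(P_k)$, and take real $\theta,\theta'$ at which none of the sines vanishes.

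Evaluate a relation from $\Lambda$ at the points $\theta-m$, and apply~\eqref{carlson}. This gives $P(\theta)\Lambda\subseteq\tilde\Lambda$. The points $\theta'+m$ give $P(\theta')^{-1}\tilde\Lambda\subseteq\Lambda$ in the same way. Thus $\Lambda$ is invariant under the diagonal matrix $P(\theta')^{-1}P(\theta)$, and hence under its spectral projections.

For generic $\theta,\theta'$, the entries $k$ and $l$ of this matrix coincide exactly when $P_k/P_l$ is constant, that is, when $k$ and $l$ are in the same group. Since $(1,\dots,1)\in\Lambda$, the indicator vector of each group lies in $\Lambda$.
\end{proof}

\section{Three lemmas on time averages along the trajectory}
\label{app-c}

Assumptions~\ref{a1}--\ref{a3} are in force. Constants $C$ depend only on $s,B,\kappa_\pm$ and on bounds for $|W|$ and for the word length. They do not depend on $n,T,\delta,\Delta$ or $M$. A statement is \emph{likely} if, for all sufficiently large $M$, it holds on $\mathcal E$ outside an event of probability at most $C'e^{-T/C'}$. The lower bound on $M$ may depend also on $\delta$ and $\Delta$, and $C'$ may depend also on $\delta,\Delta,M$.

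We use Bernstein's inequality for martingales~\cite{vdG}. If a martingale starts at zero, has jumps bounded by $b$, and has predictable quadratic variation at most $\sigma^2$ at time $T$, then its modulus at time $T$ exceeds $a$ with probability at most $2\exp(-a^2/(2\sigma^2+2ab))$. In particular, consider an increasing process whose jumps and compensator density are at most $b$. At time $T$ it differs from its compensator by more than $\varepsilon T$ with probability at most $2e^{-c(b,\varepsilon)T}$.

Fix $W$. Let $W_1$ be the set of reactants of the channels in $J(W)$, and $W_2$ the set of reactants of those in $J(W_1)$. Because of the outflows, $W\subseteq W_1\subseteq W_2$. Let $\bar W$ be the union of $W_2$ and the sets $D_r$ of the reactions with channel in $J(W)$. Then $|\bar W|\le C$. Put $N(t)=1+\max_{j\in\bar W}X_j(t)$.

Call a window \emph{bad} if $N$ exceeds $M+1$ in it. Let $\sigma_m$ be the first such time in $[m-1,m]$, with $\sigma_m=m$ if there is none. Define
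\[
\cT=\bigcup_{m=1}^T(m-1,\sigma_m],\qquad\av Z=\frac1T\int_\cT Z(t)\,dt .
\]
The set $\cT$ is predictable, and $N(t-)\le M+1$ on it. Bernstein's inequality therefore applies to all the integrals over $\cT$ that occur below. If $\beta$ is the fraction of bad windows, then $\cT$ has at most $1+\beta T$ components. On $\mathcal E$, condition (E2) gives
\begin{equation}\label{mom}
\beta\le C\exp(-M^{1/B}),\qquad\av{N^p}\le C_p\quad\text{for every }p,
\end{equation}
with $C_p$ independent of $M$.

\begin{lemma}\label{lem-burst}
Let $f=1$, or $f=\kappa_r$ for a reaction $r$ with channel in $J(W)$. It is likely that
\[
\big|\delta^{-k}\av{Y_kf}-\av{\varphi(X)A_w(X;\kappa)f}\big|\le C\sqrt\delta ,
\]
and that $|Q(W,\varphi,w)-\av{\varphi(X)A_w(X;\kappa)}|\le C\sqrt\delta$.
\end{lemma}

\begin{proof}
Let $F_l=A_{(v_{l+1},\dots,v_k)}(X;\kappa)f$. It depends on $X$ only through $W_1$. For $l\ge1$, the pathwise product rule reads
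\[
d(Y_lF_l)=-\delta^{-1}Y_lF_l\,dt+Y_{l-1}(t-)F_l(t)\,dR_{v_l}+dE_l .
\]
Here $E_l$ collects the resetting of $Y_l$ at firings from $J(W)$ and the other changes of $F_l$. It satisfies
\[
|dE_l|\le CN(t-)^{2k}Y_l(t-)\Big(\sum_{u\in J(W_1)}dR_u+\sum_{r'}dV_{r'}\Big),
\]
where $r'$ runs over the reactions with channel in $J(W)$. At a firing of $v_l$, the state becomes $X(t-)+v_l$ and $\kappa$ does not jump. So the middle term has compensator $Y_{l-1}F_{l-1}\,dt$.

Integrate over $\cT$ and divide by $T$. The boundary terms are at most $CM^{2k}(\beta+1/T)$, which is below $\delta^k$ for large $M$ and $T$. Replace the increasing processes by their compensators, with tolerance $\delta^k$. Then it is likely that
\begin{align}
|\delta^{-1}\av{Y_lF_l}-\av{Y_{l-1}F_{l-1}}|&\le C\av{N^{2k+2}Y_l}+C\delta^k,\label{step}\\
\delta^{-1}\av{Y_l}&\le C\av{N^2Y_{l-1}}+C\delta^k .\label{size}
\end{align}
The second inequality comes from the same computation for $Y_l$ alone, where the resetting term is negative and can be dropped.

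Fix $\theta<1$ with $k(1-\theta^{k+1})\le1/2$. Since $0\le Y_l\le1$, H\"older's inequality and~\eqref{mom} give $\av{N^{2k+2}Y_l}\le C\av{Y_l}^\theta$. By~\eqref{size} and induction, $\av{Y_l}\le C\delta^{l\theta^l}$. The right side of~\eqref{step} is therefore at most $C\delta^{l-1/2}$. Multiply~\eqref{step} by $\delta^{1-l}$ and sum over $l$ to get the first claim. The second follows because $|Q-\delta^{-k}\av{Y_k}|\le\delta^{-k}\beta$.
\end{proof}

\begin{lemma}\label{lem-visit}
Let $r=(y,v)\in\cR^*$, $W\supseteq\supp v$ and $z\in\{0,1,2\}^W$. There is $c_1>0$, depending only on $s,B,\kappa_\pm$ and a bound for $|W|$, such that it is likely that
\[
\frac1T\int_0^T\one_{X_W=z}\,\kappa_r\,dt\ge c_1 .
\]
\end{lemma}

\begin{proof}
Choose $L$ with $|W|\kappa_+B\exp(-L^{1/B})\le1/(2B)$, and let $M\ge L$. By (E1) and (E2), for some $x\in\{0,\dots,L\}^W$ the time average of $\one_{X_W=x}\kappa_r$ is at least $c_0=(L+1)^{-|W|}/(2B)$. If $x=z$ we are done.

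Otherwise let $w$ be a shortest word of steps $\pm e_j$ from $x$ to $z$, let $k$ be its length, and let $\varphi=\one_{x_W=x}$. Then $\varphi A_w\ge\kappa_-^k\varphi$ and $Y_k\le\one_{X_W=z}$. Lemma~\ref{lem-burst}, applied to each of the boundedly many possible $x$, gives
\[
\av{\one_{X_W=z}\kappa_r}\ge\delta^k\big(\kappa_-^k(c_0-\kappa_+\beta)-C\sqrt\delta\big).
\]
Take for $\delta$ a sufficiently small constant, and then $M$ large.
\end{proof}

Call a frame \emph{$W$-regular} if it does not lie in a bad window and contains at most one firing from $J(W)$.

\begin{lemma}\label{lem-frames}
It is likely that $\cT$ contains at most $CT$ firings from $J(W)$, that at most $C\sqrt\Delta\,T$ of them lie in irregular frames, and that there are at most $C\sqrt\Delta\,T$ irregular frames.
\end{lemma}

\begin{proof}
The number of firings in $\cT$ has compensator at most $C\av{N^2}T$, which gives the first claim. Let $Z(t)$ indicate a firing from $J(W)$ in $[t-\Delta,t)$. Counting the firings in $\cT$ and the components of $\cT$, we get $\av Z\le C\Delta$. The number of firings in $\cT$ at which $Z=1$ has compensator at most $C\av{N^2Z}T$. This is at most $C\sqrt\Delta\,T$ by the Cauchy--Schwarz inequality.

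Every firing in a frame except the first has $Z=1$. The bad windows contain $\beta T/\Delta$ frames, which is at most $\sqrt\Delta\,T$ for large $M$. The other two claims follow.
\end{proof}

\section{Proofs of results in Section~\ref{sec-an}}
\label{app-d}

\begin{proof}[Proof of Theorem~\ref{thm-alg}]
All sets $W$ below have size bounded in terms of $s$. Let $c_1$ be the corresponding constant from Lemma~\ref{lem-visit}, and put
\[
\tau_0=c_1/4,\qquad\tau_1=\kappa_-^{s+1}c_1/2,\qquad c=c_1/2 .
\]
Up to relabeling there are finitely many local libraries of the relevant size. We fix their tests once, so all words and coefficients $\beta_w$ are bounded. We then choose $\delta$ small, $\Delta$ small and $M$ large, in this order.

The lemmas of Appendix~\ref{app-c} will be applied to a deterministic list of $O(n^2)$ cases. For $T\ge C\log(n/\eta)$, with $C$ now depending on all the chosen constants, their conclusions hold simultaneously on $\mathcal E$ outside an event of probability $\eta$. We work on this set.

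\emph{Step 1.} Let $r=(y,v)\in\cR^*$. We have $a_v\ge\kappa_r$ whenever $X\ge y$. By Lemma~\ref{lem-visit} and Bernstein's inequality, $v$ fires at least $c_1T/2$ times in $\cT$, for each $W$ considered with $v\in J(W)$. By Lemma~\ref{lem-frames}, it fires in at least $\tau_0T$ regular frames, while fewer than $\tau_0T$ frames are irregular. Taking $W=\{i,j\}$, we see that $i$ and $j$ are linked exactly when some true channel changes both. The link graph thus has degree at most $s^2$, and there are $O(n)$ vectors $u$ with connected support and $|u|_1\le s$.

For such a $u$, let $W$ contain $\supp u$ and all its neighbors. We claim that in a $W$-regular frame, $u$ is decoded if and only if $u$ is a true channel that fires in the frame. If $u$ fires, the species of $W$ that change are exactly those of $\supp u$, and they form a component. Conversely, suppose that $u$ is decoded. The only firing $v$ from $J(W)$ in the frame then agrees with $u$ on $\supp u$. Its support is a clique that meets $\supp u$, so it lies in $W$, and all its species change. They belong to the component $\supp u$, so $v=u$. This proves the claim. It follows that the list of channels is correct.

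\emph{Sampled statistics.} Given $W$, let $W'$ consist of the species changed by channels in $J(W)$ and of their neighbors. In $W'$-regular frames, the recorded firings from $J(W)$ and the values of $\varphi$ before them are correct, and their times are off by at most $\Delta$. Suppose that all frames meeting $[t-\Delta^{-1/4},t]$ are $W'$-regular, and that the frame containing $t$ has no firing from $J(W)$. Then the true and the sampled values of $Y_k(t)$ differ by at most $\Delta/\delta+\exp(-\Delta^{-1/4}/\delta)$. By Lemma~\ref{lem-frames}, the remaining times have measure at most $C\Delta^{1/4}T$. Together with Lemma~\ref{lem-burst}, this shows that our choice of constants makes
\begin{equation}\label{close}
\big|\hat Q(W,\varphi,w)-\av{\varphi(X)A_w(X;\kappa)}\big|
\end{equation}
as small as we wish, for all statistics used.

\emph{Step 2.} By~\eqref{close}, the screening statistic is close to
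\[
\big\langle b_j(X)\big(A_{v^\circ}(X+e_j;\kappa)-A_{v^\circ}(X;\kappa)\big)\big\rangle .
\]
The integrand is nonnegative. It vanishes unless $j$ is a reactant of a channel in $v^\circ$. So $U(v)$ is contained in a deterministic set of bounded size.

Suppose that $j$ is a reactant of $r=(y,v)\in\cR^*$. When $X=y-e_j$ on $\supp y\cup\supp v$, we have $a_v(X+e_j)-a_v(X)\ge\kappa_r$. At such times $b_j(X)$ and each of the remaining factors of $A_{v^\circ}(X+e_j)$ is at least $\kappa_-$. The integrand is then at least $\kappa_-^{s+1}\kappa_r$. By Lemma~\ref{lem-visit}, its average is at least $2\tau_1-\kappa_+\beta$. Hence $U(v)$ contains all reactants of $v$.

\emph{Step 3.} The set $W$ contains $U$ and all reactants of the channels $v$ and $\pm e_j$, $j\in U$. Words in these channels change only species in $U$. So when $X_W=0$, we have $A_w(X;\kappa)=A_w(0;\kappa^U)$, where $\kappa^U$ is the restriction of $\kappa$ to the local library.

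Define a measure of mass at most one by $\mu(E)=\av{\one_{X_W=0}\one_{\kappa^U\in E}}$. By~\eqref{close}, the test statistic is within $1/2$ of $\sum_w\beta_w\int A_w(0;\cdot)\,d\mu$. If $r\notin\cR^*$, then $\int\kappa_r\,d\mu=0$. If $r\in\cR^*$, Lemma~\ref{lem-visit} gives $\int\kappa_r\,d\mu\ge c_1-\kappa_+\beta\ge c$. By Proposition~\ref{prop-test}, every test is correct.

Finally, stop the algorithm if a degree of the link graph or a set $U(v)$ exceeds the bound obtained above. It then computes $O(n^2)$ counts and statistics, each at cost $O(T/\Delta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-opt}]
(1) In this part, $C$ and a small $\theta>0$ depend only on $s$ and $\kappa_\pm$. Fix $j$ and a set $I$ of windows. Let $\psi=\theta$ on these windows and their predecessors, and $\psi=0$ elsewhere. Let $K(t)$ count the molecules of $S_j$ created up to time $t$, and put $Z(t)=\int_0^t\psi\,(X_j\,dt+dK)$. The maximum of $X_j$ over a window is at most its mean over the preceding window plus the number created in the two windows. Hence $Z(T)\ge\theta L|I|/2$ if $X_j$ exceeds $L$ in every window of $I$.

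Let $u(t)\in[0,\infty)^n$ solve
\[
-u'=-\tfrac12\kappa_-u+2P(u+\psi e_j)+\psi e_j,\qquad u(T)=0 .
\]
The bounds on $P$ give $|u|_\infty\le C\theta$ and $\int_0^T|u|_1\,dt\le C|I|$. With $v^+$ the positive part of $v$, the relative drift of $\exp(u\cdot X+Z)$ is
\[
u'\cdot X+\psi X_j+\sum_va_v\big(e^{u\cdot v+\psi v_j^+}-1\big).
\]
For small $\theta$, the outflows contribute at most $-\kappa_-u\cdot X/2$ to the sum. The other first-order reactions contribute at most $2X\cdot P(u+\psi e_j)$, those of order two at most $0$, and those of order zero at most $C(|u|_1+\psi)$. The terms containing $X$ cancel, so $\E e^{Z(T)}\le e^{C|I|}$.

Let $\varepsilon=B\exp(-L^{1/B})$. We may assume $\varepsilon<1$, so $L\ge1$. A union bound over all $I$ of size $m=\lfloor\varepsilon T\rfloor+1$ shows that (E2) fails for $j$ and $L$ with probability at most $(e^{1+C-\theta L/2}/\varepsilon)^m$. For large $B$ this is at most $e^{-m}\le e^{-\varepsilon T}$, for every $L$. Since $\varepsilon\ge e^{-M}$, summing over $j$ and $L$ proves the claim.

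(2) Let $\Pb_1$ be the law on $[0,T]$ of the network that has only the basal reactions. For $2\le j\le n$, let $\Pb_j$ be the law when $S_1+S_j\to S_j$ is added. The Kullback--Leibler divergence of $\Pb_j$ from $\Pb_1$ is
\[
\E_j\int_0^TX_1\big[(1+X_j)\log(1+X_j)-X_j\big]dt\le\E_j\int_0^TX_1X_j^2\,dt\le2T .
\]
The last step holds because $X_j(t)$ is Poisson with mean at most one, and $X_1(t)$ is dominated by an independent variable of the same law. Fano's inequality gives the result.
\end{proof}

\end{document}
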